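\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{indentfirst}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\Eg}{\mathbf E_{\mathrm g}}
\newcommand{\gn}[1]{\|#1\|_{\mathrm g}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{Discrete-Time LQ Nonzero-Sum Games with Finite-Valued Noise and Independently Perturbed Inputs:\\ A Sharp Threshold for Closed-Loop Nash Equilibria}
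\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cross-coupled stochastic Riccati equations (CCREs) of discrete-time linear-quadratic (LQ) nonzero-sum games with random coefficients. These equations may have no solution even for positive definite weights, so we ask what happens for almost all input matrices. Suppose that the noise takes at most $K$ values at each step, and that the input matrices at different times and regimes are drawn independently, with uniformly bounded supports and densities, and are announced before play. Under the standard definiteness conditions, the finite-horizon CCREs are almost surely solvable. The gains, measured relative to the state matrices, obey a power tail bound that depends neither on the horizon nor on the weights.

The main result concerns two players and the infinite horizon. If the data are uniformly bounded, the weights uniformly positive definite, and each player's input matrix uniformly of full column rank, then almost every such game has a stabilizing closed-loop Nash equilibrium whenever
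\[
m+l>d\,(1-1/K).
\]
Here $m,l$ are the control dimensions, and $d$ is the state dimension, doubled when there is multiplicative noise. The threshold is sharp: when the inequality fails, the class contains games in which even cooperating players have infinite costs. For deterministic time-varying games with such data and perturbed inputs, no rank or dimension condition is needed and the number of players is arbitrary.
\end{abstract}

\section{Introduction}

LQ games are the basic model of several decision makers acting on one dynamical system. Since Starr and Ho \cite{SH}, their closed-loop equilibria in the sense of Nash \cite{Nash} have been sought through coupled Riccati equations. Ba\c{s}ar and Olsder \cite{BO} give the discrete-time theory, and Sun and Yong \cite{SY} characterize closed-loop equilibria of stochastic differential games. Such characterizations reduce existence to the solvability of the Riccati system, which remains to be established.

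For discrete-time games with random coefficients, Meng and Wu \cite{MW} derived the CCREs and constructed an equilibrium from a solution. They leave the solvability of these equations as an open problem \cite[Remark 3.2]{MW}. In their study of open-loop equilibria, Wu, Li and Meng \cite{WLM} also ask for verifiable existence conditions and for a treatment of infinite horizons and Markov jumps. With one player, every step of the recursion inverts a positive definite matrix, and Bougerol \cite{Bou} showed that the random Riccati maps are contractions. With two players, the matrix to be inverted is not symmetric. It can be singular, and a nearly singular step produces large costs that enter all earlier steps.

On the infinite horizon, existence is difficult even for deterministic coefficients. In continuous time, Papavassilopoulos, Medanic and Cruz \cite{PMC} obtained it under a sufficient degree of stability or under conditions on auxiliary problems. In discrete time, Nortmann, Sassano and Mylvaganam \cite{NSM} treat scalar states, and Huang, Yang, Mu and Mei \cite{HYMM} treat contractive state matrices with small inputs. Salizzoni, Hall and Kamgarpour \cite{SHK} assume that every step is solvable and show that fixed points and cycles of the recursion are equilibria. In their simulations the recursion stays bounded even when it does not converge. We know of no earlier bound on the discrete-time recursion that is uniform in the horizon and allows arbitrary state matrices and strong coupling in every dimension.

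This paper proves such a bound for almost all input matrices. As in the smoothed analysis of Spielman and Teng \cite{ST}, the nominal game is arbitrary and a random perturbation, which may be as small as we like, is added to it. Only the input matrices are perturbed, independently at each time and regime, and the players know the resulting game. Time-invariant games therefore form a null set, and the almost sure results say nothing about them. The contributions are as follows.

(i)\quad\textbf{Solvability with Weight-Free Bounds:} For finite-valued noise and standard weights, the finite-horizon CCREs are almost surely solvable. This alone is an elementary genericity statement. The new point is a tail bound for the gains whose constant depends neither on the horizon nor on the weights (Theorem \ref{thm:finite}). For an arbitrary noise law, a suitably chosen adapted perturbation gives solvability with a deterministic bound of the same kind (Theorem \ref{thm:dense}).

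(ii)\quad\textbf{A Sharp Infinite-Horizon Threshold:} Let the noise have at most $K$ values per step. Let the data be uniformly bounded, the weights uniformly positive definite, and each input matrix uniformly of full column rank. If $m+l>d(1-1/K)$, a fractional moment of the Riccati solution is bounded uniformly in the horizon, and almost every game has a stabilizing infinite-horizon equilibrium (Theorem \ref{thm:main}). Otherwise existence can fail for every realization of the inputs, because no pair of controls has finite cost (Theorem \ref{thm:sharp}). In this class, two competing players thus need no more inputs than one planner.

(iii)\quad\textbf{Any Number of Players:} If each player has more than $d(1-1/K)$ inputs, the existence result holds for any number of players and without the rank condition. For deterministic time-varying games this restriction is empty (Corollary \ref{cor:det}).

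Two determinant inequalities carry the proofs. The first (Proposition \ref{prop:dec}) uses the symmetry of the value matrices to show that the denominator in Cramer's rule, as a polynomial in the inputs, dominates all the numerators. The second (Proposition \ref{prop:vol}) is special to two players. It shows that a Nash step removes the fraction $\min\{1,(m+l)/d\}$ of the log-determinant of the total cost, up to a controlled error. Bounds independent of the weights were obtained by Stewart \cite{Ste} for a single diagonally weighted least-squares problem. Averaging a fractional power over the randomness at one site is an idea of Aizenman and Molchanov \cite{AM}. The failure below the threshold is an instance of the uncertainty threshold principle \cite{AKG}.

Section 2 formulates the game. Section 3 contains the estimates for one step of the CCREs. Sections 4 and 5 treat finite and infinite horizons, and Section 6 concludes.

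\section{Preliminaries}

Let $\{\omega_k\}_{k\ge0}$ be a scalar noise on $(\Omega,\cF,\mathbb P)$. Put $\cF_k=\sigma\{\omega_0,\dots,\omega_k\}$ and $\cF_{-1}=\{\emptyset,\Omega\}$. A process is called \emph{adapted} if its value at time $k$ is $\cF_{k-1}$-measurable. We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, $\|\cdot\|$ for the operator norm, $\log^+=\max\{\log,0\}$, and
\[
\varphi(X)=\log\det(I+X),\qquad X\succeq0 .
\]
The standard determinant facts (A1)--(A5) used below are listed in Appendix A.

Consider the state equation
\begin{equation}\label{eq:state}
x_{k+1}=A_kx_k+B_ku^1_k+C_ku^2_k+\big(D_kx_k+E_ku^1_k+F_ku^2_k\big)\omega_k,\qquad x_0=\xi\in\R^n .
\end{equation}
A control $u^i$ is admissible if it is adapted, $\R^{m_i}$-valued, and square integrable at each time. We put $m_1=m$, $m_2=l$ and $s=m+l$. Two models are treated together.
\begin{itemize}
\item \emph{Multiplicative noise, $d=2n$.} We assume $\E[\omega_k|\cF_{k-1}]=0$ and $\E[\omega_k^2|\cF_{k-1}]=1$, and set
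\[
\cA_k=\begin{pmatrix}A_k\\D_k\end{pmatrix},\quad
\cB^1_k=\begin{pmatrix}B_k\\E_k\end{pmatrix},\quad
\cB^2_k=\begin{pmatrix}C_k\\F_k\end{pmatrix},\quad J(\omega)=(I,\ \omega I).
\]
\item \emph{Noise in the coefficients only, $d=n$.} Here $D_k,E_k,F_k$ vanish and the noise is arbitrary, possibly constant. We set $\cA_k=A_k$, $\cB_k^1=B_k$, $\cB_k^2=C_k$ and $J(\omega)=I$.
\end{itemize}
With the \emph{input matrix} $\cB_k=(\cB^1_k,\cB^2_k)\in\R^{d\times s}$, both models read
\begin{equation}\label{eq:z}
x_{k+1}=J(\omega_k)z_k,\qquad z_k=\cA_kx_k+\sum_i\cB^i_ku^i_k,\qquad
\E\big[J(\omega_k)^\top J(\omega_k)\,\big|\,\cF_{k-1}\big]=I_d .
\end{equation}
Player $i$ minimizes
\begin{equation}\label{eq:cost}
\cJ_i(\xi;u^1,u^2)=\frac12\E\bigg\{\langle G^ix_N,x_N\rangle+\sum_{k=0}^{N-1}\Big[\langle Q^i_kx_k,x_k\rangle+\langle R^i_ku^i_k,u^i_k\rangle\Big]\bigg\}.
\end{equation}
We allow $N=\infty$, in which case there is no terminal term. The cross and nonhomogeneous terms of \cite{MW} are discussed in Appendix B.

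Fix $\kappa\ge1$. Each result will say which of the following assumptions it uses.

\begin{ass}[Standard conditions]\label{ass:std}
The coefficients are adapted and, for each $k$, essentially bounded. The $G^i$ are bounded and $\cF_{N-1}$-measurable. Moreover $\|\cB_k\|\le\kappa$, $Q^i_k\succeq0$, $G^i\succeq0$, and $R^i_k\succeq\delta_kI$ for some constants $\delta_k>0$.
\end{ass}

\begin{ass}[Uniform bounds]\label{ass:unif}
For all $k$ and $i$, $\|\cA_k\|\le\kappa$ and $\kappa^{-1}I\preceq Q^i_k,R^i_k,G^i\preceq\kappa I$.
\end{ass}

\begin{ass}[Finite-valued noise]\label{ass:tree}
There is an adapted regime process $\nu_k$ with values in disjoint finite sets $\cN_k$, whose elements are called \emph{nodes}, and $\cN_0$ is a singleton. Each $\nu\in\cN_k$ carries at most $K$ triples $(w_{\nu,j},\pi_{\nu,j},\nu^j)$. Given $\cF_{k-1}$, on $\{\nu_k=\nu\}$, the noise $\omega_k$ equals $w_{\nu,j}$ with probability $\pi_{\nu,j}>0$, and then $\nu_{k+1}=\nu^j$. All data at time $k$ are functions of $\nu_k$.
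\end{ass}

We then write $\cA_\nu,\cB_\nu,\dots$ for the values at the node $\nu$. A \emph{path} is a sequence of successive nodes starting in $\cN_0$.

\begin{ass}[Independently drawn inputs]\label{ass:gen}
The noise law and all data other than the input matrices are fixed. The matrices $\cB_\nu$, one for each node, are independent under a second probability $\bP$. Each has a Lebesgue density at most $\kappa$, supported in $\{\|\cB\|\le\kappa\}$.
\end{ass}

\begin{rmk}
(i) Taking $\nu_k=(\omega_0,\dots,\omega_{k-1})$, Assumption \ref{ass:tree} covers all adapted coefficients driven by a noise with at most $K$ values per step. It also covers Markov jump games, and deterministic time-varying games ($d=n$, $K=1$).

(ii) The probability $\bP$, with expectation $\bE$, is a measure on games. Each realization is a game with random coefficients in the sense of \cite{MW}, and only $\E$ appears in its costs. Adding independent uniform errors from $[-\varepsilon,\varepsilon]$ to the entries of any uniformly bounded nominal inputs gives Assumption \ref{ass:gen}, with $\kappa$ depending on $\varepsilon$.
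\end{rmk}

\begin{pro}[\textbf{DSDG-CL}]\label{pro}
Find adapted gains $\Pi^i_k\in\R^{m_i\times n}$, essentially bounded for each $k$, with the following property. For every $\xi$, the feedback controls $u^i_k=\Pi^i_kx_k$ have finite costs, and no player can lower his cost by using another admissible control while the other keeps his feedback law.
\end{pro}

Such gains form a \textbf{closed-loop Nash equilibrium}; compare \cite[Proposition 2.3]{MW}. For $N=\infty$ we call it \textbf{stabilizing} if $\E|x_k|^2\le c_*\lambda^k|\xi|^2$ for all $k$ and $\xi$, with some $c_*<\infty$ and $\lambda<1$.

Given $T^i_{k+1}$, put $R_k=\operatorname{diag}(R^1_k,R^2_k)$ and
\begin{equation}\label{eq:W}
W^i_k=\E\big[J(\omega_k)^\top T^i_{k+1}J(\omega_k)\,\big|\,\cF_{k-1}\big],\qquad
\Lambda_k=\begin{pmatrix}\cB_k^{1\top}W^1_k\\ \cB_k^{2\top}W^2_k\end{pmatrix},\qquad
\Upsilon_k=R_k+\Lambda_k\cB_k .
\end{equation}
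Let $\Pi_k$ be the matrix with row blocks $\Pi^i_k$, and let $\Theta_k=\cA_k+\cB_k\Pi_k$. The CCREs are
\begin{equation}\label{eq:ccre}
\left\{\begin{aligned}
&\Upsilon_k\Pi_k=-\Lambda_k\cA_k,\\
&T^i_k=Q^i_k+\Pi_k^{i\top}R^i_k\Pi^i_k+\Theta_k^\top W^i_k\Theta_k,\qquad 0\le k<N,
\end{aligned}\right.
\end{equation}
with $T^i_N=G^i$ if $N<\infty$. A \emph{solution} is understood to be adapted and essentially bounded for each $k$, with $T^i_k\succeq0$. We recall the usual verification argument \cite{BO,MW}.

\begin{prop}\label{prop:ver}
Let Assumption \ref{ass:std} hold and let \eqref{eq:ccre} have a solution. If $u^i$ is admissible and the other player uses his feedback law, then
\begin{equation}\label{eq:square}
\begin{split}
\E\big[\langle T^i_{k+1}x_{k+1},x_{k+1}\rangle\,\big|\,\cF_{k-1}\big]&+\langle Q^i_kx_k,x_k\rangle+\langle R^i_ku^i_k,u^i_k\rangle\\
&=\langle T^i_kx_k,x_k\rangle+\big\langle(R^i_k+\cB_k^{i\top}W^i_k\cB^i_k)h_k,h_k\big\rangle,
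\end{split}
\end{equation}
where $h_k=u^i_k-\Pi^i_kx_k$. If $N<\infty$, the gains form a closed-loop Nash equilibrium with costs $\frac12\langle T^i_0\xi,\xi\rangle$.
\end{prop}

\begin{proof}
The conditional expectation equals $\langle W^i_kz_k,z_k\rangle$ with $z_k=\Theta_kx_k+\cB^i_kh_k$. The first equation in \eqref{eq:ccre} says that $R^i_k\Pi^i_k+\cB_k^{i\top}W^i_k\Theta_k=0$, so the terms linear in $h_k$ cancel. This gives \eqref{eq:square}. Summing over $k$ and taking expectations gives the last assertion.
\end{proof}

All of the above makes sense for any number of players, with $s=\sum_im_i$ and one block per player in $\cB_k$, $R_k$ and $\Lambda_k$.

From now on, $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the dimensions and on $\kappa$. For a polynomial $f$ in the entries of one or several matrices, $\Eg f$ is its mean when the entries are independent standard Gaussians, and $\gn f=(\Eg f^2)^{1/2}$.

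The Carbery--Wright inequality \cite[Theorem 8]{CW} implies that, for $f\ne0$ of degree at most $r$, the Gaussian measure of $\{|f|\le t\gn f\}$ is at most $c_rt^{1/r}$ for all $t>0$. Let $f\neq0$ be a polynomial of degree at most $2d$ on $\R^{d\times s}$. We shall use three facts:
\begin{gather}
\Eg\log|f|\ge\log\gn f-c,\label{eq:P1}\\
\bP\big(\gn f\ge\lambda|f(\cB_\nu)|\big)\le c\lambda^{-1/(2d)}\quad(\lambda>0),\label{eq:P2}\\
\sup_{\|\cB\|\le\kappa}|f(\cB)|\le c\,\Eg|f| .\label{eq:P3}
\end{gather}
The first follows by integrating the Carbery--Wright bound. The second holds under Assumption \ref{ass:gen}, because the law of $\cB_\nu$ is at most $c$ times the Gaussian measure. The third is the equivalence of norms on a finite-dimensional space.

\section{One-Step Estimates for CCREs}

In this section we drop the time index. We fix $W^i\in\mathbb S^d$ and $R^i\succ0$, and regard $\Lambda$ and $\Upsilon$ in \eqref{eq:W} as functions of $\cB=(b_1,\dots,b_s)$. If column $a$ belongs to Player $i(a)$, then row $a$ of $\Lambda$ is $b_a^\top W^{i(a)}$. For $S\subseteq\{1,\dots,s\}$, let $\Lambda_S$ consist of the rows of $\Lambda$ in $S$, and $\cB_S$ of the columns of $\cB$ in $S$. Define
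\[
\Delta(\cB)=\det\Upsilon,\qquad p_S(\cB)=\det(\Lambda_S\cB_S),\qquad U_S=\Eg\det(\Lambda_S\Lambda_S^\top).
\]
Empty determinants equal $1$. Both $p_S$ and $U_S$ vanish if $|S|>d$.

The same vectors $b_a$ occur in both factors of $\Lambda_S\cB_S$. Cancellation could therefore make $p_S$ much smaller than $\Lambda_S$ suggests, as it does for antisymmetric $W^i$ and $|S|=1$. Symmetry rules this out.

\begin{prop}\label{prop:dec}
For all symmetric $W^i$ and all $S$, we have $U_S\le c\gn{p_S}^2$.
\end{prop}

\begin{proof}
After relabeling, we may assume $S=\{1,\dots,r\}$ with $1\le r\le d$. Give $\mathcal H=(\R^{d\times d})^{\otimes r}$ its Euclidean inner product, and let $\mathcal H_0=(\mathbb S^d)^{\otimes r}$. Let $\operatorname{Alt}$ be the orthogonal projection of $\mathcal H$ that antisymmetrizes the $r$ column indices. For $\tau\in\mathcal H_0$ define the polynomials
\[
q_\tau(b,b')=r!\,\big\langle\operatorname{Alt}\tau,\ b_1b_1'^\top\otimes\dots\otimes b_rb_r'^\top\big\rangle,\qquad p_\tau(b)=q_\tau(b,b).
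\]

Suppose that $p_\tau=0$. The tensors $b_1b_1^\top\otimes\dots\otimes b_rb_r^\top$ span $\mathcal H_0$, so $\operatorname{Alt}\tau\perp\mathcal H_0$. Since $\tau\in\mathcal H_0$,
\[
|\operatorname{Alt}\tau|^2=\langle\operatorname{Alt}\tau,\tau\rangle=0,
\]
and hence $q_\tau=0$. Thus $p_\tau\mapsto q_\tau$ is a well-defined linear map between finite-dimensional spaces, and it depends only on $d$ and $r$. Consequently $\gn{q_\tau}\le c\gn{p_\tau}$ on $\mathcal H_0$.

For $\tau=W^{i(1)}\otimes\dots\otimes W^{i(r)}$ we have $q_\tau=\det\big(\Lambda_S(b_1',\dots,b_r')\big)$ and $p_\tau=p_S$. By (A3), $\gn{q_\tau}^2=r!\,U_S$.
\end{proof}

\begin{prop}\label{prop:gain}
The polynomial $\Delta$ is nonzero and has degree at most $2d$. If $\|\cB\|\le\kappa$ and $\Delta(\cB)\ne0$, then
\begin{equation}\label{eq:gain}
\|\Upsilon^{-1}\Lambda\|\le c\chi,\qquad\text{where}\quad\chi=\frac{\gn\Delta}{|\Delta(\cB)|}.
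\end{equation}
The constant does not depend on $W^i$ or $R^i$. If $R\succeq\kappa^{-1}I$, then also
\begin{equation}\label{eq:UD}
\max_SU_S\le c\gn\Delta^2 .
\end{equation}
\end{prop}

\begin{proof}
An orthogonal change of each player's control coordinates preserves $\|\cB\|$, $\Delta(\cB)$, $\gn\Delta$ and $\|\Upsilon^{-1}\Lambda\|$, and $U_S$ does not involve $R$. So we may assume $R=\operatorname{diag}(r_1,\dots,r_s)$. With $r^S=\prod_{a\notin S}r_a$, (A2) gives
\[
\Delta=\sum_{|S|\le d}r^Sp_S .
\]
The constant term is $\det R>0$. The summand indexed by $S$ is homogeneous of degree $2$ in $b_a$ for $a\in S$, and of degree $0$ in the other columns. Extracting the component of a given multidegree is a fixed linear map, so $r^S\gn{p_S}\le c\gn\Delta$. Proposition \ref{prop:dec} yields
\begin{equation}\label{eq:rU}
r^SU_S^{1/2}\le c\gn\Delta ,
\end{equation}
which implies \eqref{eq:UD}.

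Let $|y|=1$, and let $\cB'$ be $\cB$ with column $a$ replaced by $y$. By Cramer's rule and (A2),
\[
\Delta(\cB)\,(\Upsilon^{-1}\Lambda y)_a=\sum_{S\ni a}r^S\det(\Lambda_S\cB'_S).
\]
By (A3) and \eqref{eq:P3}, $\det(\Lambda_S\cB_S')^2\le c\det(\Lambda_S\Lambda_S^\top)\le cU_S$. Now \eqref{eq:rU} proves \eqref{eq:gain}.
\end{proof}

The next inequality determines the threshold. It is specific to two players.

\begin{prop}\label{prop:vol}
Let $W=W^1+W^2$, and suppose that $W^i\succeq\kappa^{-1}I$ and $W^i\succeq\mu^{-1}W$ for $i=1,2$. Put $V_S=\Eg\det(\Lambda_SW^{-1}\Lambda_S^\top)$ and $\theta=\min\{1,s/d\}$. With $c$ depending also on $\mu$,
\begin{align}
V_S&\le c\,(\det W)^{-|S|/d}\,U_S\qquad(|S|\le d),\label{eq:vol}\\
\max_SV_S&\le c\,(\det W)^{-\theta}\max_SU_S .\label{eq:vol2}
\end{align}
\end{prop}

\begin{proof}
For $|S|=0$ or $|S|=d$, \eqref{eq:vol} is an identity with $c=1$. Suppose that $0<|S|<d$ and put $e=d-|S|$. Write $\cB_S=(X_1,X_2)$, where $X_i$ is a standard Gaussian $d\times s_i$ matrix and $s_1+s_2=|S|$. Then $\Lambda_S^\top=(W^1X_1,W^2X_2)$ has full column rank almost surely. Let the columns of $Z\in\R^{d\times e}$ be an orthonormal basis of $\ker\Lambda_S$. Define the finite numbers
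\begin{align*}
\alpha&=\Eg\log\det(\Lambda_S\Lambda_S^\top),&\beta&=\Eg\log\det(\Lambda_SW^{-1}\Lambda_S^\top),\\
h_i&=\Eg\log\det(X_i^\top W^iX_i),&\ell&=\Eg\log\det(Z^\top WZ).
\end{align*}
By (A5),
\begin{equation}\label{eq:v1}
\ell=\log\det W+\beta-\alpha .
\end{equation}
Since $W^iW^{-1}W^i\preceq W^i$, (A4) gives
\begin{equation}\label{eq:v2}
\beta\le h_1+h_2 .
\end{equation}

\step{Step 1: A lower bound for $\alpha$.}
Compute the Gram determinant $\det(\Lambda_S\Lambda_S^\top)$ by starting with the columns of $W^1X_1$ and adding those of $W^2X_2$ one at a time. By (A3),
\[
\det\big(X_1^\top(W^1)^2X_1\big)\ge\frac{\det(X_1^\top W^1X_1)^2}{\det(X_1^\top X_1)},
\]
so the first block contributes at least $2h_1-c$ to $\alpha$.

Each further column $W^2g$ multiplies the Gram determinant by $\operatorname{dist}(W^2g,\mathcal V)^2$. Here $\mathcal V$ is the span of the earlier columns, which is independent of the Gaussian vector $g$. Given $\mathcal V$, choose a unit vector $y\perp\mathcal V$ that maximizes $|W^2y|$. Since $\operatorname{dist}(W^2g,\mathcal V)\ge|\langle W^2y,g\rangle|$,
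\[
\Eg\big[\log\operatorname{dist}(W^2g,\mathcal V)^2\,\big|\,\mathcal V\big]\ge2\log|W^2y|-c .
\]
For every realization we have $\ker\Lambda_S\subseteq\mathcal V^\perp$, and therefore
\[
|W^2y|\ge\|Z^\top W^2Z\|\ge\mu^{-1}\|Z^\top WZ\|\ge\mu^{-1}\det(Z^\top WZ)^{1/e}.
\]
Each of these $s_2$ columns thus contributes at least $2\ell/e-c$. Hence $\alpha\ge2h_1+2s_2\ell/e-c$.

\step{Step 2: Averaging over the two orders.}
Exchanging the players gives $\alpha\ge2h_2+2s_1\ell/e-c$. The mean of the two bounds, together with \eqref{eq:v2}, yields
\[
\alpha-\beta\ge\frac{|S|}{e}\,\ell-c .
\]
Substituting \eqref{eq:v1} and using $e+|S|=d$, we obtain $\alpha-\beta\ge\frac{|S|}d\log\det W-c$. By \eqref{eq:P1}, $\log V_S\le\beta+c$, and by Jensen's inequality, $\alpha\le\log U_S$. This proves \eqref{eq:vol}.

\step{Step 3: Enlarging $S$.}
We have $W^iW^{-1}W^i\succeq\mu^{-1}W^i\succeq(\mu\kappa)^{-1}I$. So the mean squared distance from $W^{-1/2}W^ig$ to any fixed proper subspace is at least $(\mu\kappa)^{-1}$. Adding columns one at a time gives $V_S\le cV_{S'}$ whenever $S\subseteq S'$ and $|S'|\le d$. Choose $|S'|=\min\{s,d\}$ and apply \eqref{eq:vol} to $S'$. Since $V_S=0$ for $|S|>d$, this proves \eqref{eq:vol2}.
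\end{proof}

We now estimate the value matrices. Put
\[
\Delta_i(\cB)=\det(R^i+\cB^{i\top}W^i\cB^i),\qquad \chi_i=\gn{\Delta_i}/|\Delta_i(\cB)| .
\]
Like $\Delta$, each $\Delta_i$ is a nonzero polynomial of degree at most $2d$.

\begin{prop}\label{prop:drift}
Suppose that $\|\cA\|,\|\cB\|\le\kappa$, that $\kappa^{-1}I\preceq Q^i,R^i\preceq\kappa I$, that $W^i\succeq\kappa^{-1}I$, and that $\Delta(\cB)\ne0$. Let $\Pi$ and $T^i$ be given by one step of \eqref{eq:ccre}.
\begin{enumerate}
\item[(a)] If there are two players and $W^i\succeq\mu^{-1}(W^1+W^2)$ for $i=1,2$, then, with $c$ depending also on $\mu$,
\[
\varphi(T^1+T^2)\le(1-s/d)_+\,\varphi(W^1+W^2)+2\log^+\chi+c .
\]
\item[(b)] For any number of players and each $i$,
\[
\varphi(T^i)\le(1-m_i/d)_+\,\varphi(W^i)+2d\log^+\chi+\log^+\chi_i+c .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $0\preceq Q\preceq cI$, $X\succeq c^{-1}I_d$ and $Y\in\R^{d\times n}$. Then $I+X^{1/2}YY^\top X^{1/2}\preceq(c+\|Y\|^2)X$, so (A1) gives
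\begin{equation}\label{eq:elem}
\varphi(Q+Y^\top XY)\le\log\det X+2d\log^+\|Y\|+c .
\end{equation}

(a) The matrix $I+\cB R^{-1}\Lambda$ has determinant $\Delta(\cB)/\det R\neq0$. Denote its inverse by $\Xi$. From $R\Pi=-\Lambda\Theta$ we get $\Theta=\Xi\cA$, and so
\[
T^1+T^2=Q^1+Q^2+\cA^\top X\cA,\qquad X=\Xi^\top(W+\Lambda^\top R^{-1}\Lambda)\Xi .
\]
For $y\in\R^d$ put $z=\Xi y$ and $u=-R^{-1}\Lambda z$. Then $y=z-\cB u$ and $\langle Xy,y\rangle=\langle Wz,z\rangle+\langle Ru,u\rangle$. Hence $X\succeq c^{-1}I$. Using (A2), \eqref{eq:P3}, \eqref{eq:vol2} and \eqref{eq:UD} in turn,
\[
\det X=\frac{\det W\,\det R\,\det(R+\Lambda W^{-1}\Lambda^\top)}{\Delta(\cB)^2}
\le\frac{c\det W}{\Delta(\cB)^2}\sum_SV_S\le c\,(\det W)^{1-\theta}\chi^2 .
\]
Now apply \eqref{eq:elem} and $\log\det W\le\varphi(W)$.

(b) Put $Y=\cA+\sum_{j\ne i}\cB^j\Pi^j$. By \eqref{eq:gain}, $\|Y\|\le c(1+\chi)$. The vector $\Pi^ix$ minimizes
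\[
u\mapsto\langle R^iu,u\rangle+\langle W^i(Yx+\cB^iu),Yx+\cB^iu\rangle .
\]
Therefore $T^i=Q^i+Y^\top XY$, where
\[
X=\big((W^i)^{-1}+\cB^i(R^i)^{-1}\cB^{i\top}\big)^{-1}\succeq c^{-1}I,\qquad
\det X=\frac{\det W^i\det R^i}{\Delta_i(\cB)} .
\]
Let $r=\min\{m_i,d\}$. Replace $R^i$ by $\kappa^{-1}I$ in $\Delta_i$, keep one principal minor of order $r$ in (A2), and use (A3). This gives
\[
\gn{\Delta_i}\ge\Eg\Delta_i\ge c^{-1}(\det W^i)^{r/d}.
\]
Thus $\det X\le c\chi_i(\det W^i)^{1-r/d}$, and \eqref{eq:elem} completes the proof.
\end{proof}

\section{Closed-Loop Solvability on Finite Horizons}

The two theorems of this section hold for any number of players.

\begin{thm}\label{thm:finite}
Let Assumptions \ref{ass:std}, \ref{ass:tree} and \ref{ass:gen} hold, and let $N<\infty$. Then $\bP$-almost surely the CCREs \eqref{eq:ccre} have a unique solution, and it gives a closed-loop Nash equilibrium. At every node before time $N$,
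\begin{equation}\label{eq:tail}
\bP\big(\|\Pi_\nu\|>\lambda\|\cA_\nu\|\big)\le c\lambda^{-1/(2d)},\qquad\lambda>0,
\end{equation}
where $c$ depends only on $d$, $s$ and $\kappa$.
\end{thm}

\begin{proof}
We use backward induction. Suppose that the solution has been determined, almost surely, at all times after $k$ as a function of the inputs at those times. Condition on these inputs and let $\nu\in\cN_k$. The matrices $W^i_\nu$, and with them the polynomial $\Delta$, are then fixed, while the law of $\cB_\nu$ is unchanged. By \eqref{eq:P2}, $\Upsilon_\nu$ is almost surely invertible. This determines $\Pi_\nu=-\Upsilon_\nu^{-1}\Lambda_\nu\cA_\nu$ and $T^i_\nu\succeq0$. The bound \eqref{eq:tail} follows from \eqref{eq:gain} and \eqref{eq:P2}. There are finitely many nodes, so the solution is bounded on $\Omega$ and Proposition \ref{prop:ver} applies.
\end{proof}

For an arbitrary noise law, the perturbation can be chosen instead of drawn.

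\begin{thm}\label{thm:dense}
Let Assumption \ref{ass:std} hold, let $N<\infty$, and let $0<\varepsilon\le1$. There are adapted input matrices $\widetilde\cB_k$, depending on $N$ and on the data, with $\|\widetilde\cB_k-\cB_k\|\le\varepsilon$ and the following property. The CCREs of the perturbed game have a unique solution, it gives a closed-loop Nash equilibrium, and
\[
\|\Pi_k\|\le c\,\varepsilon^{-2d}\|\cA_k\|\quad\text{a.s.},\qquad0\le k<N,
\]
where $c$ depends only on $d$, $s$ and $\kappa$.
\end{thm}

\begin{proof}
Fix a finite ordered set $\mathcal G$ in the unit ball of $\R^{d\times s}$ on which no nonzero polynomial of degree at most $2d$ vanishes identically. Let $f$ have degree at most $2d$, let $\|\cB\|\le\kappa$, and put $\tilde f(X)=f(\cB+\varepsilon X)$. Since $f(X)=\tilde f((X-\cB)/\varepsilon)$, the equivalence of norms gives
\[
\gn f\le c\,\varepsilon^{-2d}\gn{\tilde f}\le c\,\varepsilon^{-2d}\max_{X\in\mathcal G}|f(\cB+\varepsilon X)| .
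\]

Suppose that bounded $T^i_{k+1}\succeq0$ have been constructed. The coefficients of the polynomial $\Delta$ at time $k$ are $\cF_{k-1}$-measurable. Let $X_k$ be the first element of $\mathcal G$ that maximizes $|\Delta(\cB_k+\varepsilon X)|$, and set $\widetilde\cB_k=\cB_k+\varepsilon X_k$. This matrix is $\cF_{k-1}$-measurable, and at it $\chi\le c\varepsilon^{-2d}$. Proposition \ref{prop:gain}, with $\kappa+1$ in place of $\kappa$, gives the bound on the unique gain $\Pi_k$. Hence $T^i_k$ is bounded and the induction continues. Proposition \ref{prop:ver} finishes the proof.
\end{proof}

\begin{rmk}\label{rmk:ex}
(i) \emph{The exceptional set is not empty.} Take $d=n=2$, $m=l=N=1$, $\cA_0=\cB_0=I$, $R^i_0=1$, and
\[
G^1=\begin{pmatrix}1&2\\2&5\end{pmatrix},\quad G^2=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad\text{so that}\quad
\Lambda_0=\begin{pmatrix}1&2\\2&1\end{pmatrix},\quad\Upsilon_0=\begin{pmatrix}2&2\\2&2\end{pmatrix}.
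\]
The first-order conditions $\Upsilon_0\Pi_0=-\Lambda_0$ have no solution, so there is no equilibrium.

(ii) \emph{The tails can be heavy.} In this example $\Delta(\operatorname{diag}(t,1))=2-2t^2$, so $\{\Delta=0\}$ is a smooth hypersurface near $I$. Close to $I$ we have $\|\Pi_0\|\ge c^{-1}|\Delta(\cB_0)|^{-1}$. If $\cB_0$ is uniform on a small ball around $I$, then $\bE\|\Pi_0\|=\infty$. This is why the draw is announced before play. If the players had to average over it, expected costs could be infinite.

(iii) \emph{Perturbing the control weights would not suffice.} Take $b_1=b_2=(1,1)^\top$, $W^i=te_ie_i^\top$ and $y=(1,-1)^\top$. The vector $u=-\Upsilon^{-1}\Lambda y$ satisfies $R^2u_2-R^1u_1=2t$. It is therefore unbounded as $t\to\infty$, uniformly over $R^1,R^2\in[1,2]$.
\end{rmk}

\section{Closed-Loop Solvability on the Infinite Horizon}

Because of the heavy tails, we cannot expect the value matrices to be bounded in time. The next proposition shows that it is enough for them to be bounded at about half of the times along every trajectory.

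\begin{prop}\label{prop:inf}
Let Assumptions \ref{ass:std} and \ref{ass:unif} hold with $N=\infty$, and let \eqref{eq:ccre} have a solution. Put $T_k=\sum_iT^i_k$. Suppose that there are constants $\Gamma\ge1$ and $k_0\ge0$ such that, almost surely,
\begin{equation}\label{eq:good}
g_j:=\#\{k<j:\ \|T_k\|\le\Gamma\}\ge j/2-k_0\qquad\text{for all }j .
\end{equation}
Then the gains form a stabilizing closed-loop Nash equilibrium with costs $\frac12\langle T_0^i\xi,\xi\rangle$. The decay rate depends only on $\kappa$ and $\Gamma$.
\end{prop}

\begin{proof}
Let $\tau_j$ be the first $k\ge j$ with $\|T_k\|\le\Gamma$. By \eqref{eq:good}, $\tau_j$ is bounded, and $\{k<\tau_j\}\in\cF_{k-1}$. Let $u^i$ be admissible with finite cost against the opposing feedback. Then $\sum_k\E|x_k|^2<\infty$, and so
\[
0\le\E\langle T^i_{\tau_j}x_{\tau_j},x_{\tau_j}\rangle\le\Gamma\sum_{k\ge j}\E|x_k|^2\longrightarrow0 .
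\]
Multiply \eqref{eq:square} by $\mathbf 1_{\{k<\tau_j\}}$, sum over $k$, take expectations, and let $j\to\infty$. We obtain $\cJ_i\ge\frac12\langle T^i_0\xi,\xi\rangle$. For $u^i_k=\Pi^i_kx_k$, summing \eqref{eq:square} and using $T^i_k\succeq0$ gives $\cJ_i\le\frac12\langle T^i_0\xi,\xi\rangle$. This proves the equilibrium property and the formula for the costs.

Along the equilibrium put $v_k=\langle T_kx_k,x_k\rangle\ge\kappa^{-1}|x_k|^2$, and let $\lambda_0=1-(2\kappa\Gamma)^{-1}$. By \eqref{eq:square},
\[
\E[v_{k+1}|\cF_{k-1}]\le v_k-\kappa^{-1}|x_k|^2\le\lambda_0^{\,g_{k+1}-g_k}v_k .
\]
Since $g_{k+1}$ is $\cF_{k-1}$-measurable, $\E[\lambda_0^{-g_k}v_k]$ is nonincreasing. Now \eqref{eq:good} gives $\E|x_k|^2\le\kappa\lambda_0^{k/2-k_0}v_0$.
\end{proof}

\begin{ass}[Number of inputs]\label{ass:thr}
One of the following holds.
\begin{enumerate}
\item[(a)] There are two players, $m+l>d(1-1/K)$, and every realization of the inputs satisfies
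\begin{equation}\label{eq:rank}
\cB_\nu^{i\top}\cB^i_\nu\succeq\kappa^{-2}I\qquad\text{for $i=1,2$ and all nodes $\nu$.}
\end{equation}
\item[(b)] The number of players is arbitrary, and $m_i>d(1-1/K)$ for every $i$.
\end{enumerate}
\end{ass}

Condition \eqref{eq:rank} says that neither player has redundant controls. Up to a change of $\kappa$, it is preserved by small perturbations. We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:std}--\ref{ass:gen} and \ref{ass:thr} hold.
\begin{enumerate}
\item[(i)] There are $\gamma_0>0$ and $c_0<\infty$, depending only on the dimensions, $K$ and $\kappa$, such that for every finite horizon the solution of \eqref{eq:ccre} satisfies
\[
\bE\,\|T^i_\nu\|^{\gamma_0}\le c_0\qquad\text{for all $i$ and all nodes $\nu$ up to that horizon.}
\]
\item[(ii)] For $\bP$-almost every game, the CCREs with $N=\infty$ have a solution whose gains form a stabilizing closed-loop Nash equilibrium. The gains are functions of the current node. They are limits of finite-horizon equilibrium gains along a sequence of horizons that depends on the game.
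\end{enumerate}
\end{thm}

\begin{proof}
In Steps 1--3 we fix $N<\infty$ and use the solution given by Theorem \ref{thm:finite}. Since $T^i_k\succeq\kappa^{-1}I$, \eqref{eq:z} gives $W^i_k\succeq\kappa^{-1}I$.

\step{Step 1: Comparison of the two costs in case (a).}
Start the equilibrium from any node at time $k$ and any state $x$. By \eqref{eq:rank} and \eqref{eq:z}, for $j\ge k$,
\[
|u^1_j|\le\kappa|\cB^1_ju^1_j|\le\kappa\big(|z_j|+\kappa|x_j|+\kappa|u^2_j|\big),\qquad\E|z_j|^2=\E|x_{j+1}|^2 .
\]
Summing \eqref{eq:square} and using Assumption \ref{ass:unif}, we get
\[
\langle T^1_kx,x\rangle\le c\,\E\bigg[\sum_{j=k}^N|x_j|^2+\sum_{j=k}^{N-1}|u_j^2|^2\bigg]\le c\,\langle T^2_kx,x\rangle .
\]
The same holds with the players exchanged. Hence $W^i_k\succeq\mu^{-1}(W^1_k+W^2_k)$, where $\mu$ depends only on $\kappa$.

\step{Step 2: A contracting recursion.}
Define
\begin{align*}
\Phi_\nu&=\varphi(T^1_\nu+T^2_\nu),&\varrho&=(1-s/d)_+&&\text{in case (a)},\\
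\Phi_\nu&=\textstyle\sum_i\varphi(T^i_\nu),&\varrho&=(1-\textstyle\min_im_i/d)_+&&\text{in case (b)}.
\end{align*}
In both cases $\Phi_\nu\ge0$ and $\|\sum_iT^i_\nu\|\le e^{\Phi_\nu}$. The inequality on the number of inputs says exactly that
\[
\eta:=1-K\varrho>0 .
\]

Write $J_j=J(w_{\nu,j})$, so that $W^i_\nu=\sum_j\pi_{\nu,j}J_j^\top T^i_{\nu^j}J_j$. By \eqref{eq:z}, $\pi_{\nu,j}\|J_j\|^2\le1$. Thus (A1) gives $\varphi(W^i_\nu)\le\sum_j\varphi(T^i_{\nu^j})$, and likewise for the sums over the players. Proposition \ref{prop:drift} now yields
\begin{equation}\label{eq:rec}
\Phi_\nu\le\varrho\sum_j\Phi_{\nu^j}+\zeta_\nu,\qquad
\zeta_\nu=c\Big(1+\log^+\chi_\nu+\sum_i\log^+\chi_{i,\nu}\Big).
\end{equation}
At the nodes of time $N$ we put $\zeta_\nu=\Phi_\nu\le c$.

The variable $\zeta_\nu$ depends only on $\cB_\nu$ and on the inputs at later times. When the latter are fixed, \eqref{eq:P2} applies to $\chi_\nu$ and to each $\chi_{i,\nu}$. Also $e^{\zeta_\nu}$ is at most $c$ times a fixed power of $\max\{1,\chi_\nu,\max_i\chi_{i,\nu}\}$. So there are $\gamma>0$ and $c_0\ge1$, depending only on the dimensions and $\kappa$, with
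\[
\bE\big[e^{\gamma\zeta_\nu}\,\big|\,\cB_{\nu'},\ \nu'\ne\nu\big]\le c_0 .
\]
By Jensen's inequality, the same bound holds with $t\gamma$ and $c_0^t$ in place of $\gamma$ and $c_0$, for $0\le t\le1$. Consequently, for any numbers $t_\nu\in[0,1]$,
\begin{equation}\label{eq:mom}
\bE\exp\Big(\gamma\sum_\nu t_\nu\zeta_\nu\Big)\le c_0^{\sum_\nu t_\nu}.
\end{equation}
To see this, integrate the inputs one node at a time, in order of increasing time. When $\cB_\nu$ is integrated, no remaining factor other than $e^{\gamma t_\nu\zeta_\nu}$ depends on it.

\step{Step 3: Bounds at nodes and along paths.}
Let $n_h(\nu,\nu')$ be the number of noise sequences of length $h$ that lead from $\nu$ to $\nu'$. Then $\sum_{\nu'}n_h(\nu,\nu')\le K^h$. Iterating \eqref{eq:rec} up to time $N$, with the convention $\varrho^0=1$, gives
\begin{equation}\label{eq:iter}
\Phi_\nu\le\sum_{h\ge0}\varrho^h\sum_{\nu'}n_h(\nu,\nu')\zeta_{\nu'} .
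\end{equation}
The coefficients on the right sum to at most $\sum_h(K\varrho)^h=1/\eta$. With $\gamma_0=\gamma\eta$, \eqref{eq:mom} gives $\bE e^{\gamma_0\Phi_\nu}\le c_0$. This proves (i).

Now sum \eqref{eq:iter} over a path $(\nu_0,\dots,\nu_j)$ with $j<N$. For a given $\nu'$, each value of $h$ arises from at most one node of the path. The coefficient of $\zeta_{\nu'}$ is therefore still at most $1/\eta$. All the coefficients together sum to at most $(j+1)/\eta$. By \eqref{eq:mom},
\begin{equation}\label{eq:path}
\bE\exp\Big(\gamma_0\sum_{k=0}^j\Phi_{\nu_k}\Big)\le c_0^{\,j+1}.
\end{equation}

\step{Step 4: Passage to the infinite horizon.}
Nodes that lie on no path play no role in the game and are discarded. For each finite $N$ take $G^i=I$, and mark the corresponding solution with the superscript $N$. Almost surely all of these solutions exist. Put
\[
Y_N=\sum_{j=0}^{N-1}(2Kc_0)^{-j-1}\sum_{(\nu_0,\dots,\nu_j)}\exp\Big(\gamma_0\sum_{k=0}^j\Phi^N_{\nu_k}\Big),
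\]
where the inner sum runs over the at most $K^j$ paths. By \eqref{eq:path}, $\bE Y_N\le1$. By Fatou's lemma, $\liminf_NY_N<\infty$ almost surely.

Fix a game with this property. Choose $Y\ge1$ and a sequence of horizons tending to infinity along which $Y_N\le Y$. Put $\beta=\gamma_0^{-1}\log(2Kc_0)$ and $\beta_0=\gamma_0^{-1}\log Y$. For these horizons,
\begin{equation}\label{eq:avg}
\sum_{k<j}\Phi^N_{\nu_k}\le\beta j+\beta_0\qquad\text{for every path and every }j\le N .
\end{equation}
At each node, the matrices $T^{i,N}_\nu$ are thus bounded along the sequence. So are the gains, because $\Pi^{i\top}R^i\Pi^i\preceq T^i$. There are countably many nodes, so a diagonal subsequence converges at all of them.

At a given node, \eqref{eq:ccre} is a polynomial relation among finitely many of these matrices. The limit therefore solves \eqref{eq:ccre} with $N=\infty$, and it satisfies \eqref{eq:avg} for all $j$. Among the first $j$ nodes of any path, at most $j/2+\beta_0/(2\beta)$ have $\Phi_\nu>2\beta$. Hence \eqref{eq:good} holds with $\Gamma=e^{2\beta}$ and $k_0=\beta_0/(2\beta)$. Proposition \ref{prop:inf} proves (ii).
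\end{proof}

The bound on $m+l$ in Assumption \ref{ass:thr}(a) cannot be lowered, for any dimensions and any $K$.

\begin{thm}\label{thm:sharp}
Let $d\in\{n,2n\}$ and $m+l\le d(1-1/K)$. For some $\kappa$ there are data satisfying Assumptions \ref{ass:std}--\ref{ass:gen} and \eqref{eq:rank}, and an initial state $\xi$, such that
\[
\E|x_k|^2\ge1\qquad\text{for all }k,
\]
for every realization of the inputs and all admissible controls. In particular, both conclusions of Theorem \ref{thm:main} fail.
\end{thm}

\begin{proof}
The hypothesis gives $K\ge2$ and $d-s\ge d/K$. Put $r=\min\{d-s,n\}$, so that $Kr\ge d$. Let the $\omega_k$ be independent and uniform on $K$ distinct numbers $w_1,\dots,w_K$, with mean $0$ and variance $1$. The regime at time $k\ge1$ is the index of $\omega_{k-1}$, and the initial regime has index $1$.

For $1\le j\le K$, let $\mathcal I_j\subseteq\{1,\dots,n\}$ consist of the residues of $(j-1)r+1,\dots,jr$ modulo $n$. Each index lies in at least $d/n$ of these sets. Let $L_j:\R^n\to\R^d$ send the coordinates in $\mathcal I_j$ isometrically to $r$ of the last $d-s$ coordinates, and annihilate the others.

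The maps $L_jJ(w_j)$ have no common nonzero null vector. For $d=n$ this is clear. For $d=2n$, a common null vector $(y,y')$ satisfies $y_q+w_jy'_q=0$ for two different values of $j$ for each $q$, so it vanishes. Hence there is $a\in(0,\frac12]$ with
\[
\frac1K\sum_{j=1}^K|L_jJ(w_j)z|^2\ge4a^2|z|^2,\qquad z\in\R^d .
\]

Take identity weights, and $\cA=a^{-1}L_j$ in regime $j$. Let $\cB^0$ consist of the first $s$ columns of $I_d$. Let $P(\cB)$ be the orthogonal projection onto the orthogonal complement of the range of $\cB$, so that $P(\cB^0)L_j=L_j$. Draw each $\cB_\nu$ uniformly from a ball around $\cB^0$ of radius at most $\frac12$, small enough that $\|P(\cB)-P(\cB^0)\|\le a$ on it. All the stated assumptions hold for large $\kappa$.

On $\{\omega_k=w_j\}$ we have, for arbitrary controls,
\[
|z_{k+1}|\ge|P(\cB_{k+1})\cA_{k+1}x_{k+1}|\ge a^{-1}|L_jJ(w_j)z_k|-|J(w_j)z_k| .
\]
The triangle inequality in $L^2$ and \eqref{eq:z} give
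\[
\E\big[|z_{k+1}|^2\,\big|\,\cF_{k-1}\big]^{1/2}\ge2|z_k|-|z_k|=|z_k| .
\]
For $\xi=e_1$, the same projection gives $|z_0|\ge a^{-1}-1\ge1$. Thus $\E|x_{k+1}|^2=\E|z_k|^2\ge1$ for all $k$. All costs on horizon $N$ are at least $N/2$, and all infinite-horizon costs are infinite.
\end{proof}

Theorem \ref{thm:main} applies in particular to the classical games with deterministic coefficients.

\begin{cor}\label{cor:det}
Let the coefficients depend on $k$ only and satisfy Assumptions \ref{ass:std} and \ref{ass:unif}. Let the input matrices $\cB_k$ be drawn independently as in Assumption \ref{ass:gen}. Then almost every game has a stabilizing infinite-horizon closed-loop Nash equilibrium in each of the following cases.
\begin{enumerate}
\item[(i)] There is no noise. The number of players, the state dimension and the control dimensions $m_i\ge1$ are arbitrary.
\item[(ii)] There are two players with multiplicative noise, $m+l>n$, and \eqref{eq:rank} holds. The noise is any martingale difference sequence with conditional variance $1$.
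\end{enumerate}
\end{cor}

\begin{proof}
For (i), apply Theorem \ref{thm:main} with $d=n$, $K=1$ and Assumption \ref{ass:thr}(b).

For (ii), a deterministic $T^i_{k+1}$ gives $W^i_k=\operatorname{diag}(T^i_{k+1},T^i_{k+1})$ for every such noise. The deterministic solutions of \eqref{eq:ccre} are therefore the same as for symmetric binary noise with one node per time. For that noise $K=2$ and $d(1-1/K)=n$. The proof of Theorem \ref{thm:main} provides a solution satisfying \eqref{eq:good}, and Proposition \ref{prop:inf} applies to it under the original noise.
\end{proof}

Finally, a suitable choice of the perturbation makes the gains bounded uniformly in time.

\begin{cor}\label{cor:bdd}
Let a game satisfy Assumptions \ref{ass:std}--\ref{ass:tree} and \ref{ass:thr}. For every $\varepsilon>0$, its input matrices can be changed by at most $\varepsilon$ at each node so that the new game has a stabilizing infinite-horizon closed-loop Nash equilibrium with $\sup_\nu\|\Pi_\nu\|<\infty$.
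\end{cor}

\begin{proof}
Assume $\varepsilon\le(2\kappa)^{-1}$. The uniform laws on the closed $\varepsilon$-balls around the $\cB_\nu$ satisfy Assumptions \ref{ass:gen} and \ref{ass:thr} with a larger $\kappa$.

Fix $N$, take $G^i=I$, and work backward. Whatever has been chosen at later times, Step 2 of the proof of Theorem \ref{thm:main} shows that $e^{\gamma\zeta_\nu}$ has mean at most $c_0$ on the ball. So we can choose a point of the ball at which $\Upsilon_\nu$ is invertible and $\zeta_\nu\le\gamma^{-1}\log c_0$. By \eqref{eq:iter}, $\Phi_\nu\le\gamma_0^{-1}\log c_0$ at all nodes.

Along a diagonal subsequence of horizons, the chosen inputs, the gains and the value matrices converge at every node. The limit solves \eqref{eq:ccre} and is uniformly bounded, so Proposition \ref{prop:inf} applies.
\end{proof}

\section{Conclusion}

Positive weights do not guarantee that the CCREs are solvable. For finite-valued noise, however, independent perturbations of the input matrices make them almost surely solvable, with bounds on the gains that do not involve the horizon or the weights. With uniform bounds on the data, uniformly positive weights and uniformly nonredundant inputs, the condition $m+l>d(1-1/K)$ is exactly what guarantees a stabilizing infinite-horizon equilibrium for almost every two-player game.

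We have not shown that this equilibrium is unique, or that the finite-horizon equilibria converge along the full sequence of horizons. For three or more players and $K\ge2$, our condition is only shown to be sufficient. Time-invariant inputs would require a different argument, since the value matrices then depend on the input matrix over which we average.

\section*{Appendix}

\subsection*{A. Determinant Facts}

These facts are standard; see \cite{HJ} for the Cauchy--Binet, Fischer and Jacobi formulas.
\begin{enumerate}
\item[(A1)] On positive semidefinite matrices, $\varphi$ is monotone and subadditive, and $\varphi(YY^\top)=\varphi(Y^\top Y)$. Subadditivity follows from
\[
\det(I+X+Y)=\det(I+X)\det\big(I+Y^{1/2}(I+X)^{-1}Y^{1/2}\big).
\]
\item[(A2)] For any $s\times s$ matrix $X$ with principal submatrices $X_{SS}$,
\[
\det\big(\operatorname{diag}(r_1,\dots,r_s)+X\big)=\sum_S\Big(\prod_{a\notin S}r_a\Big)\det X_{SS}.
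\]
\item[(A3)] For $X,Y\in\R^{d\times r}$, the Cauchy--Binet formula gives $\det(Y^\top X)^2\le\det(Y^\top Y)\det(X^\top X)$. If $X$ is standard Gaussian and $r\le d$, its $r\times r$ minors are orthogonal with second moment $r!$. Hence, for fixed $Y$ and $W\succeq0$,
\[
\Eg\det(Y^\top X)^2=r!\det(Y^\top Y),\qquad\Eg\det(X^\top WX)=r!\,\sigma_r(W)\ge(\det W)^{r/d},
\]
where $\sigma_r$ is the $r$th elementary symmetric function of the eigenvalues.
\item[(A4)] (Fischer.) The determinant of a positive semidefinite block matrix is at most the product of the determinants of its diagonal blocks.
\item[(A5)] (Jacobi.) Let $W\succ0$, let $\Lambda$ have full row rank, and let the columns of $Z$ be an orthonormal basis of $\ker\Lambda$. Then
\[
\det W\,\det(\Lambda W^{-1}\Lambda^\top)=\det(\Lambda\Lambda^\top)\det(Z^\top WZ).
\]
This is the identity for complementary minors, in an orthonormal basis that extends $Z$.
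\end{enumerate}

\subsection*{B. Relation to the Notation of Meng and Wu}

The weights $(Q^1,Q^2)$, $(R^1,R^2)$ and $(G^1,G^2)$ are called $(Q,P)$, $(R,S)$ and $(G_N,H_N)$ in \cite{MW}. The matrices $\Upsilon(T^i_{k+1})$ of that paper are the diagonal blocks $R^i_k+\cB_k^{i\top}W^i_k\cB^i_k$ of $\Upsilon_k$, and its two gain equations are the block rows of $\Upsilon_k\Pi_k=-\Lambda_k\cA_k$. Since $W^i_k\succeq0$, the solutions in Section 4 are strongly regular in the sense of \cite{MW}.

A cross term $2\langle L^i_kx_k,u^i_k\rangle$ in \eqref{eq:cost} is removed by the substitution $u^i_k=\tilde u^i_k-(R^i_k)^{-1}L^i_kx_k$. This replaces $Q^i_k$ by $Q^i_k-L_k^{i\top}(R^i_k)^{-1}L^i_k$ and $\cA_k$ by $\cA_k-\sum_i\cB^i_k(R^i_k)^{-1}L^i_k$. The new state matrix depends on the input at the same node. This is harmless, because the estimates of Section 3 use only its norm. The existence results therefore apply whenever the transformed data satisfy their assumptions.

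On a finite horizon, nonhomogeneous terms do not change the CCREs. The affine parts of the strategies solve linear systems with the same matrices $\Upsilon_k$. In Theorems \ref{thm:finite} and \ref{thm:dense}, the inverse $\Upsilon_k^{-1}=(I-\Upsilon_k^{-1}\Lambda_k\cB_k)R_k^{-1}$ is essentially bounded, so these systems are uniquely solvable in $L^2$.

\end{document}
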